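# Safe non-smooth black-box optimization from one descent inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measuring at an infeasible point is dangerous, a black-box optimizer must respect unknown constraints throughout its run. Usmanova, Krause and Kamgarpour state that their log barrier method does so, and that it finds an $\eta$-approximate KKT point of a smoothed Lipschitz problem with $O(d^3/\eta^9)$ noisy measurements. We give a short proof of this guarantee in which safety and convergence follow from the same descent inequality. The algorithm needs a repair, because as printed it violates the theorem on one-dimensional linear problems. After replacing its estimators and capping its first steps, we obtain every conclusion of the theorem, under the hypotheses of the original proof and within the same measurement bound.

## 1. Introduction

**Motivation.** A logarithmic barrier has two jobs in safe learning: it keeps the measurements feasible and it tracks progress. Existing analyses give each job its own argument, and must control curvature and estimation errors that grow near the boundary. We show that one inequality, with a global curvature constant, does both jobs.

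**Related work.** Hinder and Ye (2019) analyzed gradient descent on a non-convex log barrier through local smoothness. Usmanova et al. (2019) carried this over to noisy function values. Our subject is Theorem 3 of Usmanova et al. (2020), cited below as UKK. It concerns their algorithm ZeLoBa, which handles any number of non-smooth constraints by smoothing their maximum.

The closest later analyses are those of Usmanova et al. (2024), Ni and Kamgarpour (2025) and Chen et al. (2026). They use one logarithm per constraint and an extended Mangasarian–Fromovitz condition. They keep both the local smoothness analysis and a separate argument for the distance to the boundary. Table 1 compares the proofs.

Our tools are known. Relaxed logarithms appear in Hauser and Saccon (2006), and the linear continuation used here appears in Kervadec et al. (2019). Dimitrieski et al. (2025) run stochastic gradient descent on a relaxed barrier, allowing infeasible iterates. Descent inequalities for normalized steps are standard (see Cutkosky and Mehta, 2020), and UKK use a local one. Our estimator is multilevel Monte Carlo (Giles, 2008), applied to a function of expectations as in Blanchet and Glynn (2015) and Levy et al. (2020). The parameters, the output rule and the split into points near and far from the boundary come from UKK.

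| | UKK | Later analyses | This work |
|---|---|---|---|
| Barrier curvature | Local bound | Local bound, estimated at each step | One global constant |
| Gradient error bound | Depends on the margin | Depends on the margins | One constant |
| Margin to the boundary | Separate descent analysis of the constraint | Separate argument on nearly active constraints | Consequence of the descent inequality |

*Table 1: Ingredients of safety and convergence proofs for log barrier methods.*

**Our contributions.** The simplification rests on one observation. Near the boundary, a step lowers the barrier by more than the Lipschitz objective can fall. The logarithmic term must therefore fall, so the step moves inward.

The theorem cannot be proved for ZeLoBa exactly as printed: Appendix E refutes both of its expectation bounds. We prove all of its conclusions, for any number of constraints, after two changes.

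1. We replace the estimators, whose biases cause the counterexamples. The cost per iteration remains $\tilde O(d^2/\eta^4)$.
2. We cap the step length. This affects only an initial $O(\eta^{5/2})$ fraction of the iterations. The margin argument in Appendix G of UKK does not cover the early iterations.

## 2. Problem statement

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ for a random vector $Z$. A variable $\xi$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{\theta\xi}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The vectors $s$ and $b$ are independent and uniform on the unit sphere and the unit ball of $\mathbb R^d$, respectively. The smoothing of $f$ at radius $\nu$ is $f_\nu(x)=\mathbb Ef(x+\nu b)$.

**Problem formulation.** The unknown functions $f^0,\dots,f^m:\mathbb R^d\to\mathbb R$ are $L$-Lipschitz. With $f^c=\max_{1\le i\le m}f^i$, the task is to minimize $f^0$ over $D=\{x:f^c(x)\le0\}$.

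**Assumption 1.** *A point $x_0$ with $f^c(x_0)<0$ is given.*

**Information.** A measurement at $x\in D$ returns $F^i=f^i(x)+\xi^i$ for $i=0,\dots,m$. Every measurement uses a fresh, independent copy of the noise vector, whose coordinates are $\sigma^2$-sub-Gaussian. Answers outside $D$ are arbitrary.

**Goal.** Given $\eta>0$ and $\delta\in(0,1)$, all measurements should be feasible with probability at least $1-\delta$. The output should be an approximate KKT pair, in the sense of Theorem 3, for minimizing $f^0_\nu$ subject to $f^c_\nu\le0$. The Lagrangian of this problem is $\mathcal L(x,\lambda)=f^0_\nu(x)+\lambda f^c_\nu(x)$.

## 3. Proposed approach

Let $l\in(0,L]$ be the constant of Assumption 2 below. We use the parameters $C,\nu$ of UKK and two abbreviations:
$$C=\frac{l^2}{8L^2}\le\frac18,\qquad \nu=\frac{C\eta}{L},\qquad \rho=C\eta=L\nu,\qquad \alpha(x)=-f^c_\nu(x).$$
We call $\alpha(x)$ the *margin* of $x$.

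### 3.1. Zero-th order gradient estimation

Smoothing an $L$-Lipschitz function $f$ has three standard properties.

1. By its definition, $f_\nu$ is $L$-Lipschitz and $|f_\nu-f|\le\rho$.
2. By the divergence theorem, $\nabla f_\nu(x)=\frac d\nu\mathbb E[f(x+\nu s)s]$ (Flaxman et al., 2005).
3. The gradient $\nabla f_\nu$ is Lipschitz with constant $M=\sqrt d\,L/\nu$. Indeed, for a unit vector $v$, property 2 bounds $\langle\nabla f_\nu(x)-\nabla f_\nu(y),v\rangle$ by $\frac d\nu L\|x-y\|\,\mathbb E|\langle s,v\rangle|$, and $\mathbb E\langle s,v\rangle^2=1/d$.

Fix $x$ and $f\in\{f^0,f^c\}$. Since $\mathbb Es=0$, the vector
$$Y=\frac1\nu\Big(d\,[f(x+\nu s)-f(x+\nu b)]\,s,\ \ f(x+\nu b)\Big)\in\mathbb R^{d+1}$$
has mean $(\nabla f_\nu(x),\,f_\nu(x)/\nu)$. Let $Y_r$ be the same expression with each value of each $f^i$ replaced by the average of its first $r$ measurements. For $f^c$, the maximum is thus taken after averaging.

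Let $n$ be a power of two. Draw $n$ independent pairs $(s_j,b_j)$, and take $\lfloor n/j\rfloor$ fresh measurements at each of $x+\nu s_j$ and $x+\nu b_j$. This costs at most $2n(1+\ln n)$ measurements. Writing $Y_{r,j}$ for $Y_r$ computed from pair $j$, set
$$\hat Y=\frac1n\sum_{j\le n}Y_{1,j}+\sum_{r=2,4,8,\dots,n}\ \frac rn\sum_{j\le n/r}\big(Y_{r,j}-Y_{r/2,j}\big).\tag{1}$$
We denote the result by $(G^0,V^0/\nu)$ for $f^0$ and by $(G^c,V^c/\nu)$ for $f^c$.

### 3.2. Smoothed log barrier function

The barrier of UKK is $B_{\eta,\nu}=f^0_\nu-\eta\log\alpha$. It is undefined where $\alpha\le0$, so an expectation that includes failed runs needs a convention. We continue the logarithm along its tangent below $\rho$. Precisely, let
$$B=f^0_\nu+\psi(\alpha),\qquad \psi(\rho)=-\eta\log\rho,\qquad \psi'=-\Lambda,\qquad \Lambda(a)=\frac{\eta}{\max\{a,\rho\}}.$$
Then $B=B_{\eta,\nu}$ on $\{\alpha\ge\rho\}$, and $\nabla B=\nabla f^0_\nu+\Lambda(\alpha)\nabla f^c_\nu$ everywhere. Theorem 3 also includes a bound that does not use this convention.

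The function $\Lambda$ is bounded by $1/C$ and is $1/(C\rho)$-Lipschitz. Hence $\nabla B$ is Lipschitz on all of $\mathbb R^d$, with constant
$$M+\frac MC+\frac{L^2}{C\rho}\le\frac{3M}{C}=:H.\tag{2}$$

### 3.3. Log barrier gradient estimator

From the estimates (1) at $x_k$ we form
$$\hat\alpha_k=\max\{-V^c,\rho\},\qquad \lambda_k=\eta/\hat\alpha_k,\qquad g_k=G^0+\lambda_kG^c.\tag{3}$$
The constraint qualification is that of UKK.

**Assumption 2.** *If $x\in D$ and $\alpha(x)<\eta$, then $\|\nabla f^c_\nu(x)\|\ge l$.*

The cap on the step length is $\tau=L/H=C\nu/(3\sqrt d)$. If $g=0$, then $g/\|g\|$ denotes a fixed unit vector.

> **Algorithm 1 (ZeLoBa, repaired).** Set $x_1=x_0$. For $k=1,\dots,K$:
>
> 1. Compute (1) at $x_k$ with $n=n_k$, and then compute (3).
> 2. Set $t_k=\min\Big\{\dfrac{\hat\alpha_k}{2Lk^{2/5}},\ \dfrac1{k^{3/5}},\ \tau\Big\}$.
> 3. Set $x_{k+1}=x_k-t_k\,g_k/\|g_k\|$.
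>
> Draw $R\in\{1,\dots,K\}$ with probabilities proportional to $t_k$. Return $(x_R,\lambda_R)$.

## 4. Safety and convergence analysis

Put
$$\varepsilon=\tfrac14\min\{\eta,L\},\qquad \bar\delta=\min\{\delta,\nu\},\qquad p=\ln\frac{8mK}{\bar\delta},\qquad S=3d\Big(L+\frac{3\sigma\sqrt p}{\nu}\Big).$$
Throughout, the batch sizes $n_k$ are powers of two satisfying
$$17S\sqrt{p/n_k}\,\log_2(2n_k)\le C\varepsilon/3.\tag{4}$$

### 4.1. Safety

We need a single concentration estimate.

**Fact 1.** *Suppose that the closed ball of radius $\nu$ around $x$ lies in $D$. For each $f\in\{f^0,f^c\}$, with probability at least $1-e^{-p}$,*
$$\|\hat Y-\mathbb EY\|\le17S\sqrt{p/n}\,\log_2(2n).$$

The proof is in Appendix A. Call iteration $k$ *accurate* if
$$\|g_k-\nabla B(x_k)\|\le\varepsilon,\qquad \|\nabla_x\mathcal L(x_k,\lambda_k)-\nabla B(x_k)\|\le\varepsilon,\qquad \lambda_k\alpha(x_k)\le2\eta.\tag{5}$$

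**Fact 2.** *If $\alpha(x_k)\ge2\rho$, then $x_k$ and all points measured in iteration $k$ are feasible. Given the past, this iteration is then accurate with probability at least $1-2e^{-p}$.*

The proof is in Appendix B. The next lemma is deterministic and is the core of the argument.

**Lemma 1.** *Let Assumption 2 hold. Suppose that $\alpha(x)\ge2\rho$, $\|g-\nabla B(x)\|\le\varepsilon$ and $0<t\le\tau$. Then $x^+=x-tg/\|g\|$ satisfies*
$$B(x)-B(x^+)\ge t\big(\|\nabla B(x)\|-2\varepsilon-Ht/2\big)\tag{6}$$
*and $\alpha(x^+)\ge2\rho$.*

**Proof sketch:** Inequality (6) follows from (2). Near the boundary its right side exceeds $Lt$, which is the most that $f^0_\nu$ can fall, so the margin grows. Away from the boundary the step is too short to matter. The full proof is in Appendix C.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $\alpha(x_0)\ge2C\eta$. The event $\mathcal E$ that all $K$ iterations are accurate has probability at least $1-\bar\delta$. On $\mathcal E$, every measurement is feasible and $\alpha(x_k)\ge2\rho$ for all $k\le K+1$.*

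**Proof.** If the iterations before $k$ are accurate, then $\alpha(x_k)\ge2\rho$ by Lemma 1 and induction. By Fact 2, iteration $k$ then measures only feasible points. Also by Fact 2, the probability that $k$ is the first inaccurate iteration is at most $2e^{-p}\le\bar\delta/K$. Sum over $k$. ∎

### 4.2. Convergence

Let $D_f<\infty$ be an upper bound for $B(x_0)-B(x)$ on $\{\alpha\ge2\rho\}$. The initial optimality gap of $B_{\eta,\nu}$, which UKK treat as a constant, is such a bound. The starting condition $\alpha(x_0)\ge2C\eta$ also comes from their proof, through their Lemma 1. It follows from Assumption 1 whenever $\eta\le-f^c(x_0)/(3C)$.

Orders of magnitude refer to $\eta\le1$ with $L,l,\sigma,D_f$ fixed. Their constants are polylogarithmic in $m$ and $1/\delta$, and $\tilde O$ also hides logarithms of $d/\eta$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\alpha(x_0)\ge2C\eta$. Run Algorithm 1 with batch sizes satisfying (4) and with*
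$$K\ge\max\Big\{\Big(\frac{2T}{\nu}\Big)^{5/3},\ T^{5/2},\ \frac T\tau\Big\},\qquad T=\frac{D_f+3H\tau^{1/3}}{\eta}.$$
*Then $\mathbb E\|\nabla B(x_R)\|\le5\eta$, and*
$$\mathbb P\{\lambda_R\ge0,\ -f^c_\nu(x_R)\ge0\}\ge1-\delta,\tag{KKT.1}$$
$$\mathbb P\{\lambda_R(-f^c_\nu(x_R))\le3\eta\}\ge1-\delta,\tag{KKT.2}$$
$$\mathbb E\|\nabla_x\mathcal L(x_R,\lambda_R)\|\le5\eta.\tag{KKT.3}$$
*The unextended barrier satisfies $\mathbb E\big[\|\nabla B_{\eta,\nu}(x_R)\|\,\big|\,\mathcal E\big]\le2\eta$. The smallest admissible parameters satisfy $K=O(d^{5/6}/\eta^5)$ and $n_k=\tilde O(d^2/\eta^4)$, and the run then takes $O(d^3/\eta^9)$ measurements.*

**Proof sketch:** Sum (6) on $\mathcal E$ and divide by the total step length. Off $\mathcal E$, use that $\nabla B$ and $\nabla_x\mathcal L$ are bounded. The full proof is in Appendix D.

**Remark.** We kept the decaying steps in order to match UKK. With constant steps $t_k=t=\min\{\eta,L\}/H$ and $K\ge D_f/(\eta t)$, the right side of (9) below is at most $2\eta$, and the same conclusions follow. This variant needs $O(\sqrt d/\eta^3)$ iterations and $\tilde O(d^{5/2}/\eta^7)$ measurements.

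## Appendix A. Proof of Fact 1

Note that $p\ge\max\{2,\ln m\}$. We recall two textbook moment bounds.

First, a $\sigma^2$-sub-Gaussian variable satisfies $\|\xi\|_p\le\sigma\sqrt p$. To see this, take expectations in $|\xi|^p\le(p/(e\theta))^p(e^{\theta\xi}+e^{-\theta\xi})$ with $\theta=\sqrt p/\sigma$.

Second, for i.i.d. random vectors $Z_j$ and any fixed vector $z$,
$$\Big\|\frac1N\sum_{j\le N}Z_j-\mathbb EZ_1\Big\|_p\le2\sqrt{p/N}\,\|Z_1-z\|_p.\tag{7}$$
This follows from the Khintchine–Kahane inequality $\|\sum\omega_jv_j\|_p\le\sqrt p\,(\sum\|v_j\|^2)^{1/2}$, valid for fixed Euclidean vectors $v_j$ and independent uniform signs $\omega_j$ (de la Peña and Giné, 1999). With independent copies $Z_j'$, the inequalities of Jensen, Khintchine–Kahane and Minkowski give
$$\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|_p\le\Big\|\sum_j\omega_j(Z_j-Z_j')\Big\|_p\le\sqrt{pN}\,\|Z_1-Z_1'\|_p\le2\sqrt{pN}\,\|Z_1-z\|_p.$$

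We now turn to (1). An average $\bar\xi^i$ of $r$ noise variables is $\sigma^2/r$-sub-Gaussian. The error in an estimated value of $f$ is at most $|\bar\xi^0|$ or $\max_{1\le i\le m}|\bar\xi^i|$, so its $p$-norm is at most $m^{1/p}\sigma\sqrt{p/r}\le3\sigma\sqrt{p/r}$. Therefore
$$\|Y_r-Y\|_p\le\frac{2d+1}{\nu}\cdot3\sigma\sqrt{p/r}\le\frac S{\sqrt r}.\tag{8}$$
For $z=(0,f(x)/\nu)$, Lipschitz continuity gives $\|Y-z\|\le3dL$. Together with the first inequality in (8), this gives $\|Y_1-z\|_p\le S$. For $r\ge2$, (8) gives $\|Y_r-Y_{r/2}\|_p\le(1+\sqrt2)S/\sqrt r$.

By (7) with $N=n/r$, each of the $\log_2(2n)$ averages in (1) is within $5S\sqrt{p/n}$ of its mean in $p$-norm. These means telescope to $\mathbb EY_n$, which is within $S/\sqrt n$ of $\mathbb EY$ by (8). The triangle inequality yields
$$\|\hat Y-\mathbb EY\|_p\le6S\sqrt{p/n}\,\log_2(2n).$$
Markov's inequality for the $p$-th power finishes the proof, since $6e<17$. ∎

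## Appendix B. Proof of Fact 2

For $\|u\|\le1$ we have $f^c(x_k+\nu u)\le f^c(x_k)+\rho\le-\alpha(x_k)+2\rho\le0$. This proves feasibility and lets us apply Fact 1.

Put $\beta=C\varepsilon/3$. By (4), with probability at least $1-2e^{-p}$,
$$\|G^0-\nabla f^0_\nu(x_k)\|\le\beta,\qquad\|G^c-\nabla f^c_\nu(x_k)\|\le\beta,\qquad|V^c+\alpha(x_k)|\le\nu\beta.$$
Since $\lambda_k=\Lambda(-V^c)$, the two bounds on $\Lambda$ from Section 3.2 give
$$\|\nabla_x\mathcal L(x_k,\lambda_k)-\nabla B(x_k)\|\le\frac{L\nu\beta}{C\rho}=\frac\varepsilon3,\qquad\|g_k-\nabla_x\mathcal L(x_k,\lambda_k)\|\le\Big(1+\frac1C\Big)\beta\le\frac{2\varepsilon}3.$$
These imply the first two inequalities in (5). The third holds because $\beta\le L$, so that $\alpha(x_k)\le-V^c+\rho\le2\hat\alpha_k$. ∎

## Appendix C. Proof of Lemma 1

For $u=g/\|g\|$ we have $\langle\nabla B(x),u\rangle\ge\|g\|-\varepsilon\ge\|\nabla B(x)\|-2\varepsilon$. Since $\nabla B$ is $H$-Lipschitz, (6) follows.

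The step changes the margin by at most $L\tau\le\rho/2$, so we may assume $\alpha(x)<5\rho/2$. Then $\alpha(x)<\eta$, and $x\in D$ by property 1. Assumption 2 gives
$$\|\nabla B(x)\|\ge\frac{\eta l}{\alpha(x)}-L\ge\frac{2l}{5C}-L=\frac{16L^2}{5l}-L>2L.$$
Since $2\varepsilon+Ht/2\le L$, inequality (6) shows that $B$ falls by more than $Lt$. Its summand $f^0_\nu$ falls by at most $Lt$, so $\psi(\alpha(x^+))<\psi(\alpha(x))$. As $\psi$ is decreasing, $\alpha(x^+)>\alpha(x)\ge2\rho$. ∎

## Appendix D. Proof of Theorem 3

**Summing the descent inequality.** Fix a run in $\mathcal E$. By Proposition 2, inequality (6) applies at every step and $B(x_1)-B(x_{K+1})\le D_f$. Writing $\mathbb E_R$ for the expectation over $R$ alone, we get
$$\mathbb E_R\|\nabla B(x_R)\|=\frac{\sum_kt_k\|\nabla B(x_k)\|}{\sum_kt_k}\le2\varepsilon+\frac{D_f+\frac H2\sum_kt_k^2}{\sum_kt_k}.\tag{9}$$
The step rule and $\hat\alpha_k\ge L\nu$ give
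$$\sum_kt_k^2\le\int_0^\infty\min\{\tau^2,v^{-6/5}\}\,dv=6\tau^{1/3},\qquad\sum_kt_k\ge\min\Big\{\frac\nu2K^{3/5},\,K^{2/5},\,\tau K\Big\}\ge T.$$
So the right side of (9) is at most $2\varepsilon+\eta\le2\eta$. On $\mathcal E$, the functions $B$ and $B_{\eta,\nu}$ agree near every iterate. This proves the conditional bound.

**The KKT conditions.** On $\mathcal E$ we have $\lambda_R>0$, $\alpha(x_R)\ge2\rho$ and $\lambda_R\alpha(x_R)\le2\eta$. This proves (KKT.1) and (KKT.2). By (5), we also have $\mathbb E_R\|\nabla_x\mathcal L(x_R,\lambda_R)\|\le2\eta+\varepsilon\le3\eta$ on $\mathcal E$.

On every run, both $\|\nabla B(x_R)\|$ and $\|\nabla_x\mathcal L(x_R,\lambda_R)\|$ are at most $2L/C=2\eta/\nu$. The complement of $\mathcal E$ has probability at most $\nu$, so it contributes at most $2\eta$ to either expectation. Both expectations are therefore at most $5\eta$.

**Counting measurements.** We have $H=\Theta(\sqrt d/\eta)$ and $\tau=\Theta(\eta/\sqrt d)$, so $T=O(d^{1/3}\eta^{-5/3})$. The three lower bounds on $K$ have orders
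$$d^{5/9}\eta^{-40/9},\qquad d^{5/6}\eta^{-25/6},\qquad d^{5/6}\eta^{-8/3}.$$
Hence $K=O(d^{5/6}\eta^{-40/9})$ suffices. Condition (4) holds with $n_k=\tilde O(d^2/\eta^4)$. The number of measurements is at most
$$\sum_k2n_k(1+\ln n_k)=\tilde O\big(d^{17/6}\eta^{-76/9}\big)=O(d^3/\eta^9).\qquad∎$$

## Appendix E. Counterexamples for the printed algorithm

This appendix is not used in the proof. The printed ZeLoBa has the steps and output rule of Algorithm 1, without $\tau$. Its estimators $G^0$ and $G^c$ average $n_k$ terms $d[F(x_k+\nu s)-F(x_k)]s/\nu$, where $F$ is $F^0$ or $\max_{i\ge1}F^i$ from a single measurement. Its denominator is
$$\hat\alpha_k=\Big|\max_{i\ge1}\bar F^i(x_k)+\sigma\sqrt{\ln(1/\delta)/n_k}+L\nu\Big|,$$
where $\bar F^i$ is an average of $n_k$ measurements.

In both examples $d=L=l=1$, $f^0(x)=x$, $f^1(x)=-x$ and $\eta<1/90$. Thus $\nu=\eta/8$ and $t_k\le\hat\alpha_k/2$. Assumptions 1 and 2 and the starting condition hold, and $D_f=1$ is admissible.

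**The barrier bound fails because of the shift $L\nu$.** Take $m=1$, no noise and $x_1=1$. While $x_k>\eta/8$, we have exactly
$$\hat\alpha_k=x_k-\eta/8,\qquad g_k=1-\eta/\hat\alpha_k,\qquad B_{\eta,\nu}'(x_k)=1-\eta/x_k.$$
The step bound preserves $x_k>\eta/8$. A step to the right requires $\hat\alpha_k\le\eta$, so it ends at or below $13\eta/8<1$. Hence $x_{K+1}\le x_1$, and steps to the left carry at least half of the total step length.

Every step to the left starts at $x_k\ge9\eta/8$, where $B_{\eta,\nu}'\ge1/9$. For every $K$ and all batch sizes,
$$\mathbb E|B_{\eta,\nu}'(x_R)|\ge1/18>5\eta.$$

**Condition (KKT.3) fails because of the noisy maximum.** Add the constraint $f^2\equiv-1$, let all noise variables be independent uniform signs, and take $x_1=\eta/4$. For $0\le y<1$, the four sign patterns give
$$\mathbb E\max\{-y+\xi^1,\,-1+\xi^2\}=(1-3y)/4.$$
On $I=[\eta/4,2\eta]$ we therefore have $\mathbb EG^c=-3/4$, although $(f^c_\nu)'=-1$.

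Fix $K$ and let $n_k=n\to\infty$, as the theorem of UKK allows. By Chebyshev's inequality, with probability tending to one, every iteration with $x_k\in I$ has
$$\hat\alpha_k=x_k-\eta/8+o(1),\qquad g_k=1-\tfrac34\lambda_k+o(1).$$
A step to the left then has $\hat\alpha_k\ge3\eta/4-o(1)$ and ends above $\eta/2-o(1)$. A step to the right has $\hat\alpha_k\le3\eta/4+o(1)$ and ends below $5\eta/4+o(1)$. So the run stays in $I$, and $x_{K+1}\ge x_1$.

Steps to the right thus carry at least half of the total step length. At each of them, $|\nabla_x\mathcal L(x_k,\lambda_k)|=|1-\lambda_k|\ge1/3-o(1)$. For every $K$,
$$\liminf_{n\to\infty}\ \mathbb E|\nabla_x\mathcal L(x_R,\lambda_R)|\ge1/6>5\eta.$$
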